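\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{A short convergence proof for coordinated trajectory tracking of
multiple vertical take-off and landing UAVs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Zou and Meng on
leader-follower tracking by vertical take-off and landing (VTOL) unmanned
aerial vehicles (UAVs) over a directed graph with a spanning tree. The
distributed estimator is treated by one scalar inequality for its largest
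errors, so that no Lyapunov matrix, generalized gradient or invariance
principle is needed. Tracking is proved for every solution that exists for all
time, under three gain conditions: the signum gain exceeds a bound set by the
leader's motion, the slope of the sliding variable is at most the damping gain,
and the saturation levels add up to less than gravity. None of them involves
the graph. They cover the estimator analysed by Zou and Meng for all the gains
they allow, and the slightly different estimator that they print when its
damping gain is at least one. Explicit bounds on the leader's motion and the
initial estimator state are shown to ensure existence for all time. Two
counterexamples show that neither existence for all time nor the restriction on
the slope can simply be dropped.
\end{abstract}

\section{Introduction}
A vertical take-off and landing (VTOL) unmanned aerial vehicle (UAV) produces
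thrust along a single body axis, so its position has to be steered through its
attitude. A second difficulty arises when a team of such vehicles must follow a
leader that only some of them can hear. The reference then has to be
reconstructed from the messages of neighbours, possibly over one-way links.

Each difficulty has a standard remedy. Abdessameud and Tayebi \cite{AT09,AT10}
handled under-actuation by designing a bounded force with the help of auxiliary
variables and extracting a command attitude from it. Cao, Ren and Meng
\cite{CRM} reconstructed the reference with distributed sliding mode
estimators. Zou and Meng \cite{ZM} combined the two techniques. Their main
result, \cite[Theorem 3.2]{ZM}, asserts asymptotic formation tracking whenever
the graph has a directed spanning tree rooted at the leader. A different
observer-based design, for undirected graphs, was later given by Yan and Ma
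\cite{YM}.

The proof in \cite{ZM}, the only one of this theorem that we know, uses a
diagonal Lyapunov matrix for the graph, Clarke's generalized gradient, a
non-smooth LaSalle--Yoshizawa theorem, and several comparison and
input-to-state stability arguments. For first-order consensus there is a more
direct idea. Wei, Everts, Camlibel and van der Schaft
\cite[proof of Theorem 7]{WECS} follow the largest state. They observe that all
agents attaining it move at the same speed, and inspect the one nearest to a
root. We borrow this idea. Their result concerns autonomous first-order
systems and is concluded by an invariance principle, whereas the estimator of
\cite{ZM} is of second order and is driven by a moving leader.

This paper keeps the controller of \cite{ZM} and replaces its analysis. There
are three contributions. First, convergence of the estimator is reduced to one
inequality, \eqref{key}, for a sum of two maxima. The three graph-dependent
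gain conditions of \cite{ZM} are thereby replaced by a graph-free bound on the
signum gain. Second, the attitude loop is settled by integrating an identity,
and the auxiliary system by a single estimate. Third, the maximum argument also
gives bounds on the leader's motion and the initial estimator state that
exclude finite escape.

Two points of scope should be stated at once. Tracking is proved for solutions
that exist for all time. In \cite[Remark 3.1]{ZM} the estimator is asserted
never to become singular, but Example~\ref{ex:escape} shows that it can. Also,
the sliding variable in \cite{ZM} has slope $c=1$ where the estimator is
printed, and slope $c=l_a$, the damping gain, where it is analysed. We treat
all $0<c\le l_a$. For $c=1$ and small $l_a$ the theorem is false in general, as
Example~\ref{ex:cycle} shows.

Section~\ref{sec:2} sets out the problem and two elementary lemmas.
Section~\ref{sec:3} recalls the controller and proves the theorem.
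Section~\ref{sec:4} contains the examples, which the proof does not use, and
Section~\ref{sec:5} concludes.

\medskip\noindent\textbf{Notations.}
The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The
functions $\tanh$ and $\sgn$ act entrywise. We write $x^\times y=x\times y$ and
$\hat e_3=[0,0,1]^T$, and $\odot$ is the quaternion product. Limits are taken
as $t\to\infty$ unless stated otherwise.

\section{Background}\label{sec:2}
\subsection{Problem statement}
The followers are indexed by $\mathcal V=\{1,\dots,n\}$. Follower $i$ has mass
$m_i$, positive definite inertia matrix $J_i$, position $p_i$, velocity $v_i$,
unit attitude quaternion $Q_i$ and body angular velocity $\omega_i$. Under
gravity $g$, thrust $T_i$ and torque $\tau_i$, it obeys
\begin{equation}\label{plant}
\begin{aligned}
\dot p_i&=v_i, &
\dot v_i&=-g\hat e_3+\frac{T_i}{m_i}R(Q_i)\hat e_3,\\
\dot Q_i&=\tfrac12 Q_i\odot(0,\omega_i), &\qquad
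J_i\dot\omega_i&=-\omega_i^\times J_i\omega_i+\tau_i .
\end{aligned}
\end{equation}
Here $R(Q)=(\sigma^2-q^Tq)I_3+2qq^T+2\sigma q^\times$ for $Q=(\sigma,q)$.
Recall that $R(Q\odot Q')=R(Q)R(Q')$, and that
$\dot Q=\frac12Q\odot(0,\omega)$ gives
\begin{equation}\label{kin}
\dot\sigma=-\tfrac12q^T\omega,\qquad
\dot q=\tfrac12(\sigma I_3+q^\times)\omega,\qquad \dot R=R\omega^\times .
\end{equation}
The leader has index $0$ and trajectory $p_r(t)$. For given constant offsets
$\delta_i$, the goal is
\begin{equation}\label{goal}
p_i-p_r\to\delta_i,\qquad v_i-\dot p_r\to0,\qquad i\in\mathcal V .
\end{equation}
In the following assumption, $l_a>0$ is the damping gain of the estimator.

\begin{assumption}\label{as:leader}
The derivative $p_r^{(3)}$ is locally absolutely continuous, and
$N=l_ap_r^{(3)}+p_r^{(4)}$ satisfies
$\bar N:=\operatorname{ess\,sup}_{t\ge0}\|N(t)\|_\infty<\infty$.
\end{assumption}

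\subsection{Graph theory}
For $i\in\mathcal V$ and $0\le j\le n$, let $d_{ij}>0$ if there is an edge from
$j$ to $i$, that is, if $i$ hears $j$, and let $d_{ij}=0$ otherwise. For
scalars or vectors $x_0,\dots,x_n$, put
\[
\Delta_ix=\sum_{j=0}^n d_{ij}(x_i-x_j).
\]
This is unchanged when the same term is added to every $x_j$. Let $\mathcal M$
be the $n\times n$ matrix of the map
$(x_1,\dots,x_n)\mapsto(\Delta_1x,\dots,\Delta_nx)$ with $x_0=0$.

\begin{assumption}\label{as:graph}
Every follower can be reached from the leader along a directed path.
Equivalently, there is a directed spanning tree rooted at $0$.
\end{assumption}

Both parts of the next lemma are known. The argument for (i) is that of
\cite{WECS}.

\begin{lemma}\label{lem:graph}
Let Assumption~\ref{as:graph} hold.
\begin{enumerate}
\item[(i)] If $x_0,\dots,x_n$ are real and $\max_jx_j>x_0$, then some
$i\in\mathcal V$ has $x_i=\max_jx_j$ and $\Delta_ix>0$.
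\item[(ii)] The matrix $-\mathcal M$ is Hurwitz.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $i$ be the first maximizer on a path from $0$ to a maximizer. All terms
of $\Delta_ix$ are nonnegative, and the term of its predecessor on the path is
positive.

(ii) Let $\mathcal M\zeta=\lambda\zeta$, with $\zeta\ne0$ scaled so that an
entry of largest modulus equals $1$. Apply (i) to
$x=(0,\operatorname{Re}\zeta)$. The resulting index has $\zeta_i=1$, so
$\operatorname{Re}\lambda=\Delta_ix>0$.
\end{proof}

\subsection{Filippov solutions and two facts from calculus}\label{sec:sol}
The closed loop will have the form $\dot x=F(t,x)+B(t,x)\sgn s(t,x)$ with $F$,
$B$ and $s$ continuous. By a \emph{solution} we mean a locally absolutely
continuous function that satisfies this equation almost everywhere, with
$\sgn s$ replaced by a vector $\xi(t)$. Each entry of $\xi$ lies in $[-1,1]$,
and equals the sign of the corresponding entry of $s$ when that entry is
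nonzero. Every Filippov solution is of this kind. A solution is \emph{complete}
if it is defined on $[0,\infty)$.

This differential inclusion is upper semicontinuous with nonempty compact
convex values. Hence a solution issues from every initial state, and a maximal
solution that is not complete is unbounded \cite[Chapter 2, \S7]{Fil}.

\begin{lemma}\label{lem:calc}
\leavevmode
\begin{enumerate}
\item[(i)] If the real functions $x_0,\dots,x_n$ are locally absolutely
continuous, then so is $X=\max_jx_j$. For almost every $t$, we have
$\dot X(t)=\dot x_j(t)$ for \emph{every} $j$ with $x_j(t)=X(t)$.
\item[(ii)] Let $\dot x=Hx+h(t)$ on $[0,\infty)$, with $H$ Hurwitz and $h$
continuous. If $h\to0$ or $h$ is integrable, then $x\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The maximum is a Lipschitz function of its arguments, which gives absolute
continuity. The nonnegative function $X-x_j$ has derivative zero at each of its
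zeros where it is differentiable.

(ii) Write $x(t)=e^{Ht}x(0)+\int_0^te^{H(t-t')}h(t')\,dt'$ and split the
integral at $t/2$. Both parts tend to zero because $e^{Ht}$ decays
exponentially.
\end{proof}

\section{Main results}\label{sec:3}
The estimator, force and torque below are those of \cite{ZM}, up to the
misprints listed in Remark~\ref{rem:compare}. All the gains
$k_p,k_v,k_a,l_a,c,k_\gamma,k_\eta,l_p,l_v,k_q,l_q$ are positive.

\subsection{Distributed estimator}
Follower $i$ keeps estimates $\hat p_i$, $\hat v_i$ and
$\hat a_i=k_\gamma\tanh\gamma_i$ of $\hat p_0=p_r$, $\hat v_0=\dot p_r$ and
$\hat a_0=\ddot p_r$. With the sliding variable
$s_i=\Delta_i(c\hat a+\dot{\hat a})$, they evolve by
\begin{equation}\label{est}
\begin{gathered}
\dot{\hat p}_i=\hat v_i-k_p\Delta_i\hat p,\qquad
\dot{\hat v}_i=\hat a_i-k_v\Delta_i\hat v,\\
\ddot\gamma_i=-l_a\dot\gamma_i+2\Gamma_i\dot\gamma_i
-\frac{k_a}{k_\gamma}\bar\Gamma_i^{-1}(s_i+\sgn s_i),
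\end{gathered}
\end{equation}
where $\Gamma_i=\diag\{\dot\gamma_i^k\tanh\gamma_i^k\}$ and
$\bar\Gamma_i=\diag\{1-\tanh^2\gamma_i^k\}$, $k=x,y,z$. Since
$\dot{\hat a}_i=k_\gamma\bar\Gamma_i\dot\gamma_i$ and
$\ddot{\hat a}_i=k_\gamma\bar\Gamma_i(\ddot\gamma_i-2\Gamma_i\dot\gamma_i)$,
the last equation says that
\begin{equation}\label{ahat}
\ddot{\hat a}_i=-l_a\dot{\hat a}_i-k_a(s_i+\xi_i).
\end{equation}
The estimation errors are $\bar p_j=\hat p_j-p_r$,
$\bar v_j=\hat v_j-\dot p_r$ and $\bar a_j=\hat a_j-\ddot p_r$. They vanish for
$j=0$.

\begin{theorem}\label{th:est}
Let Assumptions~\ref{as:leader} and~\ref{as:graph} hold, and let
\begin{equation}\label{gain}
c\le l_a,\qquad k_a>\bar N .
\end{equation}
Then $\bar p_i,\bar v_i,\bar a_i\to0$ for all $i\in\mathcal V$ along every
complete solution of \eqref{est}.
\end{theorem}
\begin{proof}
The three spatial coordinates are decoupled, so fix one. Put $\beta=l_a-c\ge0$,
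$\kappa=k_a-\bar N>0$ and $z_j=c\bar a_j+\dot{\bar a}_j$. Then $z_0=0$,
$s_i=\Delta_iz$, and \eqref{ahat} gives
\begin{equation}\label{err}
\dot{\bar a}_j=z_j-c\bar a_j,\qquad
\dot z_i=-\beta(z_i-c\bar a_i)-k_a(s_i+\xi_i)-N .
\end{equation}
Consider the two nonnegative functions
\[
A=\max_{0\le j\le n}\bar a_j,\qquad Z=\max_{0\le j\le n}z_j ,
\]
and differentiate them almost everywhere by Lemma~\ref{lem:calc}(i). The first
equation in \eqref{err} gives
\begin{equation}\label{A}
\dot A\le Z-cA .
\end{equation}
If $Z>0$, Lemma~\ref{lem:graph}(i) provides a follower with $z_i=Z$ and
$s_i>0$. For it $\xi_i=1$, so $\dot Z=\dot z_i\le-\beta(Z-cA)-\kappa$. If
$Z=0$, then $\dot Z=\dot z_0=0\le-\beta(Z-cA)$. Adding $\beta$ times \eqref{A}
in both cases yields
\begin{equation}\label{key}
\frac{d}{dt}(Z+\beta A)\le-\kappa\,\mathbf 1_{\{Z>0\}} .
\end{equation}
Thus $Z$ is bounded and vanishes outside a set of finite measure, so it is
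integrable. By \eqref{A}, $A$ is at most the solution of $\dot y=-cy+Z$ with
$y(0)=A(0)$, and Lemma~\ref{lem:calc}(ii) gives $A\to0$. The same argument
applies after changing the signs of $\bar a,z,s,\xi$ and $N$. Hence
$\bar a_i\to0$.

Finally, the vectors of the followers' errors satisfy
$\dot{\bar v}=-k_v\mathcal M\bar v+\bar a$ and
$\dot{\bar p}=-k_p\mathcal M\bar p+\bar v$. Lemmas~\ref{lem:graph}(ii)
and~\ref{lem:calc}(ii) give $\bar v\to0$ and then $\bar p\to0$.
\end{proof}

\begin{remark}
In the case $c=l_a$ analysed in \cite{ZM}, inequality \eqref{key} just says
that $Z$ falls at a rate of at least $\kappa$ until it is zero. Thus the $s_i$
vanish after a time of at most $\max_i\|z_i(0)\|_\infty/\kappa$, where
\cite[Proposition 3.1]{ZM} gives asymptotic convergence.
\end{remark}

\subsection{Problem transformation}
Each follower also carries an auxiliary variable $\eta_i\in\mathbb R^3$. Set
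$\tilde p_i=p_i-\hat p_i-\delta_i-\eta_i$ and
$\tilde v_i=v_i-\hat v_i-\dot\eta_i$. Then
\begin{equation}\label{split}
p_i-p_r-\delta_i=\tilde p_i+\eta_i+\bar p_i,\qquad
v_i-\dot p_r=\tilde v_i+\dot\eta_i+\bar v_i .
\end{equation}
By Theorem~\ref{th:est}, it remains to show that $\tilde p_i$, $\tilde v_i$,
$\eta_i$ and $\dot\eta_i$ tend to zero, one vehicle at a time.

\subsection{Command force}
With $S_i=\tanh(\eta_i+\dot\eta_i)+\tanh\dot\eta_i$, the command force, thrust
and auxiliary dynamics are
\begin{equation}\label{force}
u_i=g\hat e_3+\hat a_i-k_\eta S_i,\qquad T_i=m_i\|u_i\|,\qquad
\ddot\eta_i=-k_\eta S_i+l_p\tilde p_i+l_v\tilde v_i .
\end{equation}
As in \cite{ZM}, the gains are required to satisfy
\begin{equation}\label{sat}
k_\gamma+2k_\eta<g .
\end{equation}
Since $\|u_i-g\hat e_3\|_\infty\le k_\gamma+2k_\eta$, the vector $u_i$ then
stays in a fixed compact subset of $\{u^z>0\}$. On this half-space the unit
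quaternion $Q_i^c=(\sigma_i^c,q_i^c)$ given by
\begin{equation}\label{Qc}
\sigma_i^c=\sqrt{\frac12+\frac{u_i^z}{2\|u_i\|}},\qquad
q_i^c=\frac{[-u_i^y,\;u_i^x,\;0]^T}{2\|u_i\|\sigma_i^c}
\end{equation}
depends smoothly on $u_i$, and substitution shows that
$\|u_i\|R(Q_i^c)\hat e_3=u_i$. Write the attitude error as
$Q_i^e=(\sigma_i^e,q_i^e)=(Q_i^c)^{-1}\odot Q_i$, and put $R_i^e=R(Q_i^e)$.
From \eqref{plant}, \eqref{est} and \eqref{force},
\begin{equation}\label{pos}
\begin{aligned}
\dot{\tilde p}_i&=\tilde v_i+k_p\Delta_i\bar p,\\
\dot{\tilde v}_i&=-l_p\tilde p_i-l_v\tilde v_i+k_v\Delta_i\bar v
+\|u_i\|R(Q_i^c)(R_i^e-I_3)\hat e_3 .
\end{aligned}
\end{equation}

\subsection{Applied torque}
Define $\omega_i^c$ by $\dot Q_i^c=\frac12Q_i^c\odot(0,\omega_i^c)$, and let
$\omega_i^e=\omega_i-(R_i^e)^T\omega_i^c$. Then
$\dot Q_i^e=\frac12Q_i^e\odot(0,\omega_i^e)$, so \eqref{kin} holds for the
error variables. With $r_i=l_qq_i^e+\omega_i^e$, the torque is
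\begin{equation}\label{torque}
\begin{aligned}
\tau_i={}&-k_qr_i-\frac{l_q}{2}J_i\bigl(\sigma_i^eI_3+(q_i^e)^\times\bigr)\omega_i^e
+\omega_i^\times J_i\omega_i\\
&-J_i\bigl[(\omega_i^e)^\times(R_i^e)^T\omega_i^c-(R_i^e)^T\dot\omega_i^c\bigr].
\end{aligned}
\end{equation}
Since
$\dot\omega_i^e=\dot\omega_i+(\omega_i^e)^\times(R_i^e)^T\omega_i^c-(R_i^e)^T\dot\omega_i^c$,
it yields
\begin{equation}\label{r}
J_i\dot r_i=-k_qr_i .
\end{equation}
Note that $\dot u_i$ and $\omega_i^c$ are continuous functions of time and the
state. The derivatives $\ddot u_i$ and $\dot\omega_i^c$ do not involve the
torque, and are affine in $\xi_i$ with continuous coefficients. So the closed
loop has the form assumed in Section~\ref{sec:sol}.

\subsection{Stability analysis}

\begin{theorem}\label{th:main}
Consider the vehicles \eqref{plant} with the estimator \eqref{est}, the force
\eqref{force} and the torque \eqref{torque}. Let Assumptions~\ref{as:leader}
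and~\ref{as:graph} and the gain conditions \eqref{gain} and \eqref{sat} hold.
Then every complete solution achieves the tracking goal \eqref{goal}.
\end{theorem}

In view of \eqref{split} and Theorem~\ref{th:est}, the theorem follows from
Propositions~\ref{pr:att}--\ref{pr:aux}. In them the hypotheses of the theorem
are in force and a complete solution is fixed. The index $i$ is omitted in the
proofs.

\begin{proposition}\label{pr:att}
For every follower, $q_i^e\to0$ and $\omega_i^e\to0$.
\end{proposition}
\begin{proof}
We use the familiar passivity of the quaternion kinematics (see, for example,
\cite{EG}). Expanding $\|r\|^2$ and using $(q^e)^T\omega^e=-2\dot\sigma^e$
gives
\[
l_q^2\|q^e\|^2+\|\omega^e\|^2=\|r\|^2+4l_q\dot\sigma^e .
\]
By \eqref{r}, $r$ decays exponentially, and $|\sigma^e|\le1$. Integration
therefore shows that $q^e$ and $\omega^e$ are square integrable. Then
$\dot\sigma^e$ is integrable, so $\|q^e\|^2=1-(\sigma^e)^2$ has a limit. This
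limit is zero because $\|q^e\|^2$ is integrable. Lastly,
$\omega^e=r-l_qq^e\to0$.
\end{proof}

\begin{proposition}\label{pr:pos}
For every follower, $\tilde p_i\to0$ and $\tilde v_i\to0$.
\end{proposition}
\begin{proof}
Proposition~\ref{pr:att} gives $R^e\to I_3$, and $u$ is bounded. Together with
Theorem~\ref{th:est}, this shows that \eqref{pos} is a linear system whose
input tends to zero. Its eigenvalues are the roots of
$\lambda^2+l_v\lambda+l_p$, so Lemma~\ref{lem:calc}(ii) applies.
\end{proof}

\begin{proposition}\label{pr:aux}
For every follower, $\eta_i\to0$ and $\dot\eta_i\to0$.
\end{proposition}
\begin{proof}
In one coordinate, write $x=\eta+\dot\eta$, $y=\dot\eta$ and
$\varepsilon=l_p\tilde p+l_v\tilde v$. Then $S=\tanh x+\tanh y$,
$\dot y=-k_\eta S+\varepsilon$ and $\dot x=y+\dot y$, and $\varepsilon\to0$ by
Proposition~\ref{pr:pos}. We keep the energy function of \cite{ZM},
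$L=\ln\cosh x+\ln\cosh y+y^2/(2k_\eta)$, for which
\[
\dot L=-W+(S+y/k_\eta)\varepsilon,\qquad W=k_\eta S^2+y\tanh y .
\]
Fix $\rho>0$. Along any sequence of points where $W\to0$, we have $y\to0$ and
$S\to0$, hence $x\to0$ and $L\to0$. So $W$ has a positive lower bound $W_\rho$
on $\{L\ge\rho\}$. Also $|S|\le2$ and $|y|\le1+W$, the latter because
$|y|-y\tanh y=2|y|/(e^{2|y|}+1)\le1$. Therefore $|S+y/k_\eta|\le C_\rho W$ on
$\{L\ge\rho\}$ for some constant $C_\rho$.

From some time on, $C_\rho|\varepsilon|\le\frac12$, and then
$\dot L\le-W_\rho/2$ whenever $L\ge\rho$. Thus $L$ enters $[0,\rho]$ and stays
there. Since $\rho$ is arbitrary, $L\to0$, and so $x,y\to0$.
\end{proof}

This proves Theorem~\ref{th:main}. The next result supplements it by saying
when solutions are complete. Its condition on the initial state holds, in
particular, if the estimators start from zero.

\begin{proposition}\label{pr:exist}
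Under the hypotheses of Theorem~\ref{th:main}, a maximal solution is complete
unless some $\gamma_i$ becomes unbounded in finite time. If
\begin{equation}\label{init}
\sup_{t\ge0}\|c\ddot p_r+p_r^{(3)}\|_\infty\le ck_\gamma,\qquad
\|c\hat a_i(0)+\dot{\hat a}_i(0)\|_\infty\le ck_\gamma\quad(i\in\mathcal V),
\end{equation}
then every maximal solution is complete, and hence achieves \eqref{goal}.
\end{proposition}
\begin{proof}
Suppose that all $\gamma_i$ are bounded on a finite interval $[0,t^*)$. The
variables $p_i$, $v_i$, $\hat p_i$, $\hat v_i$, $\hat a_i$, $\dot{\hat a}_i$,
$\eta_i$, $\dot\eta_i$ obey a linear system with constant coefficients. Its
inputs are the $\xi_i$, the $S_i$, the thrust terms, constants and the leader's
signals, all bounded on $[0,t^*)$. So these variables are bounded there, and
with them $\dot\gamma_i$, $\dot u_i$ and $\omega_i^c$. By \eqref{r}, so is
$\omega_i=r_i-l_qq_i^e+(R_i^e)^T\omega_i^c$. The solution therefore extends
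beyond $t^*$.

Now assume \eqref{init} and fix a coordinate. Put
$w_j=c\hat a_j+\dot{\hat a}_j$ and $\bar w=\max_{0\le j\le n}w_j$. When
$\bar w>ck_\gamma\ge w_0$, Lemma~\ref{lem:graph}(i) provides a follower with
$s_i>0$ and $w_i=\bar w>c\hat a_i$. At almost every such time,
Lemma~\ref{lem:calc}(i) and \eqref{ahat} give
\[
\dot{\bar w}=-(l_a-c)(w_i-c\hat a_i)-k_a(s_i+1)<0 .
\]
Since $\bar w(0)\le ck_\gamma$, it follows that $\bar w\le ck_\gamma$
throughout. Thus $\dot{\hat a}_i\le c(k_\gamma-\hat a_i)$. Integrating this and
the symmetric inequality gives
$k_\gamma\mp\hat a_i(t)\ge(k_\gamma\mp\hat a_i(0))e^{-ct}>0$. So $\gamma_i$ is
bounded on finite intervals.
\end{proof}

\begin{remark}\label{rem:compare}
Apart from the two points of scope in the Introduction, our hypotheses are
weaker than those of \cite{ZM}. We do not assume that $p_r,\dots,p_r^{(3)}$ are
bounded, and we drop the conditions \cite[(12), (13)]{ZM} on $k_p$, $k_v$ and
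$l_a$. The condition \cite[(14)]{ZM} is
\[
k_a>\frac{2\sqrt n\,\|\Theta\mathcal M\|_F}{\lambda_{\min}(\Xi)}\,
\sup_{t\ge0}\|N(t)\| ,
\]
where $\Theta$ is a positive diagonal matrix,
$\Xi=\mathcal M^T\Theta+\Theta\mathcal M$ is positive definite, and
$\|\cdot\|_F$ is the Frobenius norm. Since
$2\|\Theta\mathcal M\|_F\ge\|\Xi\|_F\ge\sqrt n\,\lambda_{\min}(\Xi)$, it
implies $k_a>n\bar N$, whereas \eqref{gain} asks only for $k_a>\bar N$.

We have read several formulas of \cite{ZM} as its own calculations require.
The derivation of \cite[(9c)]{ZM} needs $\tanh\gamma_i^k$ in $\Gamma_i$, where
$\tanh\dot\gamma_i^k$ is printed. It produces the forcing term $-N$, where
$l_ap_r^{(3)}-p_r^{(4)}$ is printed. The last sign in $R(Q)$ and the formula
\eqref{Qc} are corrected so that $\dot R=R\omega^\times$ and
$\|u_i\|R(Q_i^c)\hat e_3=u_i$, both of which are used there. The factors $k_p$
and $k_v$ are restored in \eqref{pos}.
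\end{remark}

\section{Examples}\label{sec:4}
The first example applies the results to the data simulated in \cite{ZM}. The
other two explain the restrictions in Theorem~\ref{th:main}. In those two,
$p_r\equiv0$, and $k_\gamma$ and $k_\eta$ are any gains satisfying \eqref{sat}.

\begin{example}
In \cite[Section 4]{ZM}, $p_r=[5\cos0.2t,\,5\sin0.2t,\,t]^T$, $k_\gamma=0.5$,
$l_a=12$, $k_a=k_\eta=4$, and the estimators start from zero. This $p_r$ is
unbounded, so it falls outside the assumptions of \cite{ZM}. However,
$\bar N\le12\cdot0.04+0.008<k_a$ and $k_\gamma+2k_\eta=8.5<g$. Moreover,
$\|c\ddot p_r+p_r^{(3)}\|_\infty\le0.2c+0.04\le ck_\gamma$ for both $c=1$ and
$c=12$. By Proposition~\ref{pr:exist}, tracking holds for both slopes, from
every initial state of the vehicles and on every graph satisfying
Assumption~\ref{as:graph}.
\end{example}

\begin{example}[Finite escape]\label{ex:escape}
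Take $n=1$ and $d_{10}=c=l_a=k_a=k_p=k_v=1$. The gain conditions
\cite[(12)--(14)]{ZM} read $1>\frac14$, $1>\frac23$ and $1>0$, so they hold.
Let $K=e(1+k_\gamma)$, and in one coordinate start from $\hat a_1=0$ and
$\dot{\hat a}_1=K-1$. By \eqref{ahat}, as long as the solution exists and
$t\le1$,
\[
s_1=Ke^{-t}-1>0,\qquad \hat a_1=(Kt+1)e^{-t}-1 .
\]
At $t=1$ the last expression equals $k_\gamma+e^{-1}$. Hence
$\hat a_1=k_\gamma\tanh\gamma_1$ approaches $k_\gamma$, and $\gamma_1$ escapes
to infinity, before $t=1$.
\end{example}

\begin{example}[A complete solution that does not track]\label{ex:cycle}
Take $n=4$, $c=1$, $k_a=k_\gamma/9$ and $l_a=\epsilon$, with $\epsilon>0$
small. Let the nonzero weights be $d_{12}=d_{23}=d_{34}=d_{41}=\epsilon$ and
$d_{i0}=\epsilon(b-1)$, where $b$ is close to $2$. The conditions
\cite[(12)--(14)]{ZM} hold once $k_v$ is large. We consider purely vertical
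motion, with $Q_i\equiv(1,0)$, and write only vertical components.

We look for a solution of \eqref{ahat} of the form
$\hat a_i(t)=\frac{k_a}{2}\alpha(t+4i)$, where $\alpha$ is antiperiodic:
$\alpha(t+8)=-\alpha(t)$. Put
$\psi(t)=b(\alpha+\dot\alpha)(t)-(\alpha+\dot\alpha)(t+4)$, so that
$s_i(t)=\frac{k_a\epsilon}{2}\psi(t+4i)$. It suffices to have
\begin{equation}\label{wave}
\ddot\alpha+\epsilon(\dot\alpha+k_a\psi)=-2
\quad\text{and}\quad\psi>0\qquad\text{on }(0,8).
\end{equation}
On antiperiodic functions, $\alpha\mapsto\ddot\alpha$ is an isomorphism from
$W^{2,\infty}$ onto $L^\infty$. So for $(\epsilon,b)$ near $(0,2)$ the linear
equation in \eqref{wave} has a unique antiperiodic solution, which depends
continuously on $(\epsilon,b)$ in $W^{2,\infty}$. For $\epsilon=0$ it is
$\alpha=t(8-t)$ on $[0,8]$, and $\psi(0)=8(b-2)$. By the intermediate value
theorem we can choose $b=b(\epsilon)$, tending to $2$ as $\epsilon\to0$, such
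that $\psi(0)=\psi(8)=0$. At $(\epsilon,b)=(0,2)$,
\[
\psi=t(14-t)\ \text{ on }[0,4],\qquad \psi=(8-t)(3t-2)\ \text{ on }[4,8],
\]
so $\psi\ge10\min\{t,8-t\}$. For small $\epsilon$, the change in $\psi$
vanishes at $0$ and $8$ and has a small Lipschitz constant. Hence \eqref{wave}
holds. Also $\max|\hat a_i|$ is close to $8k_a<k_\gamma$, so $\gamma_i$ is
periodic and the closed-loop solution is complete.

Suppose that \eqref{goal} held. Then $p_i$ and $v_i$ would be bounded. So would
$\hat p_i$, $\hat v_i$, $\eta_i$ and $\dot\eta_i$, which by \eqref{est} and
\eqref{force} solve Hurwitz linear systems with bounded inputs. Together these
variables solve a smooth system driven by $\hat a$, which has two bounded
derivatives. Thus they, and $S_i$, would have three bounded derivatives.
Barbalat's lemma would give $\hat a_i-k_\eta S_i=\dot v_i\to0$. The periodic
function $\hat a_i$ would then be a uniform limit of translates of
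$k_\eta S_i$, and so would have a Lipschitz second derivative. But
$\ddot\alpha$ jumps at $0$. Therefore \eqref{goal} fails.
\end{example}

\section{Conclusion}\label{sec:5}
The tracking theorem of Zou and Meng has been proved for complete solutions,
on any graph with a spanning tree rooted at the leader, under the gain
conditions \eqref{gain} and \eqref{sat}. The graph enters through a single
fact: if the maximum exceeds the leader's value, then some follower attaining
it hears a smaller value. This fact gives convergence of the estimator and,
under \eqref{init}, keeps it away from its singularity. The attitude, position
and auxiliary errors then converge in turn by elementary estimates.

\end{document}
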